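# Learning Diverse Rankings for Relevance from Noisy Clicks

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit algorithms for diverse ranking aim to show every user a relevant document, but their guarantees count clicks. With noisy clicks these goals differ: the most clicked ranking can serve an arbitrarily small fraction of the users that another ranking would serve. We determine when the original goal can be learned. Users have arbitrary relevant sets, visit once, and click at most once, with probability $p$ on a relevant document and $q<p$ on any other. For every known $p$ and $q$, we give an efficient algorithm that serves $1-1/e$ times as many users as the best ranking, up to a loss of order $\sqrt T$. We also determine the cost of the noise, up to polynomial factors and constants in the exponent. For long rankings it is $e^{\Theta(1/p)}$ when $q=0$, and it is $e^{\Theta(\sqrt k)}$ for rankings of length $k$ when $p>q>0$ are fixed. Finally, we find the order of the best possible ratio when $p$ is unknown.

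## 1. Introduction

A query means different things to different users, so a good ranking must cover several meanings. Radlinski, Kleinberg and Joachims (2008) posed this as an online problem: learn from clicks to place a relevant document among the top $k$ for as many users as possible. Their Ranked Bandits Algorithm obtains a $1-1/e$ fraction of the optimal number of *clicks*. If users click exactly on relevant documents, this solves the problem. For noisy clicks, they measured the fraction of users shown a *relevant* document by simulation, and their theorems do not cover it.

The difference matters because noise rewards redundancy. If users often overlook relevant results, a second document on a popular topic attracts more clicks than a first document on a rare one. Nor can the noise be averaged away user by user, since each user leaves only a single click.

We answer three questions about learning for relevance, in the noise model of their simulations.

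First, the ratio $1-1/e$ and the rate $\sqrt T$ survive any known amount of noise, for every sequence of users (Theorem 1). This holds even at noise levels where the relevance of a single fixed ranking cannot be estimated at that rate with constants independent of $k$.

Second, we determine how many users the noise costs. With $\Delta=p-q$, define

$$
H(\alpha)=\sqrt{\alpha k}\;\ln\!\left(1+\frac1\Delta\sqrt{\frac{\alpha}{k}}+\sqrt{\frac q\Delta}\right). \tag{1}
$$

Up to polynomial factors, $e^{\Theta(H(\alpha))}$ users are necessary and sufficient to reach a ratio $\alpha<1-1/e$ (Theorem 3 and Corollary 1). The lower bound allows unlimited computation. The main regimes are as follows.

| Noise | Order of $H(\alpha)$ |
|---|---|
| $q=0$ and $k\ge 1/p^2$ | $\alpha/p$ |
| $q\le\Delta$ and $k\ge1/\Delta^2$ | $\alpha/\Delta+\sqrt{\alpha kq/\Delta}$ |
| $p>q>0$ fixed | $\sqrt{\alpha k}$ |

Thus, when clicks are rare, the attainable ratio grows only logarithmically with the amount of data.

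Third, if $\Delta$ is only known to lie between $(1-q)/K$ and $1-q$, the best ratio for long rankings is $\Theta(\log\log K/\log K)$, however many users arrive (Theorems 2 and 4).

## 2. Related Work

The closest work is that of Radlinski et al. (2008). Streeter and Golovin (2008) developed online greedy selection for general submodular functions, and Slivkins et al. (2013) extended ranked bandits to metric spaces. Pasteris et al. (2024) obtained loss $\tilde O(\sqrt{knT})$ by drawing all positions from one distribution and updating it with exponential weights. We borrow that idea. These algorithms observe the payoff they optimize, whereas ours never does.

For measures that are sums over documents, Joachims et al. (2017) showed that this kind of click noise does not change which ranker is best. Coverage is not such a measure. Kaluguri and Karamchandani (2026) study noisy observations in a cascading bandit with a different reward. Lindeboom et al. (2026) maximize coverage from noisy approval ballots by asking the same voter the same question repeatedly, which is impossible here.

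Estimating the coverage of a *given* set from corrupted samples is a form of population recovery (Dvir et al., 2012; Moitra & Saks, 2013; De et al., 2017; Polyanskiy et al., 2017). Suppose that each relevance bit is revealed with probability $p<1/2$, which is at least as informative as our feedback with $q=0$. For large $k$, Polyanskiy et al. (2017, Theorem 1) show that accuracy $\delta$ requires $\delta^{-2(1-p)/p}$ samples, up to logarithmic factors. So we cannot obtain our rate by substituting accurate estimates into the greedy algorithm. Conversely, hardness of estimation does not by itself make a good ranking hard to find.

Our use of Chebyshev polynomials and moment matching follows Linial and Nisan (1990) and Wu and Yang (2019). A logarithmic limit on extrapolation also appears in estimating unseen species (Orlitsky et al., 2016). The idea of following a surrogate for coverage appears in Filmus and Ward (2012). We add two ingredients. One is that a filter of *constant* accuracy preserves the ratio $1-1/e$ *exactly*. The other is that one small group of users can hide any of many candidate rankings.

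## 3. Problem Formalization

There are $n$ documents and $k$ positions, with $2\le k\le n$. At time $t$, a user with an unknown relevant set $A_t$ is shown a ranking $B_t$ of $k$ distinct documents. The user reads from the top and stops at the first click. On reaching a document, the user clicks with probability $p$ if it is in $A_t$ and with probability $q$ otherwise, independently. Here $0\le q<p\le1$. The learner sees only the position of the click, or that there was none.

The payoff is $1$ if $A_t\cap B_t\ne\emptyset$ and $0$ otherwise. We write $ALG$ for the expected total payoff over $T$ steps, and

$$
OPT=\max_{B}\sum_{t=1}^T \mathbf 1[A_t\cap B\neq\emptyset].
$$

Let $B^*$ attain this maximum.

Our upper bounds hold for every fixed sequence of users. In our lower bounds, users are drawn independently from a fixed distribution, called a *population*, and $OPT$ is the best expected payoff of a fixed ranking. The upper bounds apply to populations as well, by conditioning on the sequence.

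The learner knows $q$, which can be measured by displaying a document known to be irrelevant (Yadav et al., 2021). It also knows $p$ unless we say otherwise. For a distribution $x$ on documents, we write $x(A)=\sum_{d\in A}x(d)$.

## 4. Learning Algorithms

We give two algorithms. The first uses the value of $p$. The second combines copies of the first and does not need it.

### 4.1. Probe and Filter

Ideally, a document would get credit when it is relevant and the number $N$ of other relevant results is zero. Noise hides this event. However, by randomly choosing which results to place above the document, we can measure $e^{-sN}$ for small $s$. A signed combination of such measurements gives a rough substitute for $\mathbf 1[N=0]$.

Fix an accuracy $\epsilon>0$. Let $M$ be the least positive integer such that

$$
\epsilon M^2\ge\min\{k,\,(2M+qk)/\Delta\}, \tag{2}
$$

and put $s=\Delta/(2M+qk)$ and $\ell=\min\{1,sk\}$. With $T_M$ the Chebyshev polynomial of degree $M$, let

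$$
F(u)=\frac{1-T_M(1-2u)}{2M^2u}.
$$

This is a polynomial of degree $M-1$. The *filter* $v$ and its coefficients $c_h$ are defined by

$$
v(N)=e^{-sN}F\!\left(\frac{1-e^{-sN}}{\ell}\right)=\sum_{h=1}^M c_h e^{-hsN}.
$$

Set $\Gamma=\sum_h|c_h|$ and $\Lambda=\Gamma e^M/\Delta$. Let $\mathcal K$ be the set of distributions on documents with $x(d)\le1/k$ for all $d$.

---

**Algorithm 1: Probe and Filter**

Let $x_1$ be uniform and let $\eta=\Lambda^{-1}\sqrt{\ln n/(2nT)}$. For $t=1,\dots,T$:

1. *Draw probes.* Divide $[0,1)$ into consecutive intervals of lengths $x_t(d)$. For $l=1,\dots,k-1$, draw an independent uniform point in $[\frac{l-1}{k-1},\frac l{k-1})$. Let $m_d$ count the points in the interval of $d$. Call $d$ a probe if $m_d>0$.
2. *Draw a target.* Independently draw $i_t\sim x_t$, and draw $h$ with probability $|c_h|/\Gamma$.
3. *Choose the order.* Put $\theta_d=e^{-hsm_d}$. Place each probe $d\ne i_t$ above the target independently with probability
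$$\tau_d=\frac{1-\theta_d}{p-q\theta_d}.$$
Place the other probes $d\neq i_t$ below the target. Fill any remaining positions at the bottom arbitrarily.
4. *Observe.* Display the ranking. Let $E_t$ indicate that there is no click above the target, and let $C_t$ indicate a click on the target. Set
$$Y_t=\Gamma\operatorname{sign}(c_h)\,\theta_{i_t}\,\frac{C_t-qE_t}{\Delta}\prod_{d\ne i_t}\frac1{1-q\tau_d}.$$
5. *Update.* Let $f_t(d)=(\Lambda-Y_t)\mathbf 1[d=i_t]/x_t(d)$. Normalize the weights $x_t(d)e^{-\eta f_t(d)}$, and let $x_{t+1}$ be their relative-entropy projection onto $\mathcal K$.

---

The projection can be computed by sorting and capping (Warmuth & Kuzmin, 2008), so each round takes polynomial time.

Since $x_t(d)\le1/k$, the interval of $d$ meets at most two sampling intervals. Hence $m_d\le2$ and $\tau_d\le 2Ms/\Delta\le1$, so step 3 is well defined. Documents that are not probes have $\tau_d=0$.

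### 4.2. Noise Ladder

Suppose we know only that $\Delta/(1-q)\in[L^{-L},1]$ for an integer $L\ge2$.

---

**Algorithm 2: Noise Ladder**

Start $L$ copies of Algorithm 1 with $\epsilon=1/400$. Copy $j\in\{0,\dots,L-1\}$ assumes that $p-q$ equals $\Delta_j=(1-q)L^{-j}$. In each round, toss a fair coin.

- On heads, a uniformly random copy plays the round and updates.
- On tails, draw $k$ documents independently from the average of the copies' current distributions. Replace repeats arbitrarily, display the result, and make no update.

---

## 5. Theoretical Analysis

We first compare the offline click and relevance problems, and then analyze the two algorithms.

### 5.1. The Offline Optimization Problem

Maximizing relevance is the maximum coverage problem. Suppose an efficient learner had a constant ratio above $1-1/e$ and loss $\mathrm{poly}(n)\sqrt T$. We could sample users from a coverage instance, simulate their clicks, and return the best ranking displayed. By Feige (1998), this would imply $NP\subseteq BPP$. We therefore aim for $1-1/e$.

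Maximizing clicks can do much worse, even when it is done exactly. Let $\rho=\Delta/(1-q)$. A user with $X$ relevant results clicks with probability $1-(1-q)^k(1-\rho)^X$.

Suppose $\rho\le1/2$, and let $j=\lfloor1/(2\rho)\rfloor$. Take $\lceil k/j\rceil$ popular topics, each with two users and $j$ documents. Add $k$ rare topics, each with one user and one document. Apart from the common factor $(1-q)^k$, a rare document adds $\rho$ expected clicks, while a popular document always adds at least $2\rho(1-\rho)^{j-1}>\rho$.

Every click-optimal ranking therefore consists of popular documents. It serves at most $2\lceil k/j\rceil\le8\rho k+2$ users, while the rare documents serve $k$. Its ratio is at most $8\rho+2/k$.

### 5.2. Analysis of Probe and Filter

The first two lemmas show that the filter is accurate and can be measured from a click.

**Lemma 1.** *We have $v(0)=1$, and $0\le v(N)\le\epsilon/N$ for $1\le N\le k$. Moreover, $\Lambda\le e^{1+14H(1/\epsilon)}/\Delta$.*

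*Proof.* Since $T_M(1)=1$ and $T_M'(1)=M^2$, we have $F(0)=1$. On $(0,1]$ we have $0\le F(u)\le1/(M^2u)$. For $1\le N\le k$ we have $1-e^{-sN}\le\ell$, so

$$
0\le v(N)\le\frac{\ell}{M^2(e^{sN}-1)}\le\frac{\min\{1/s,k\}}{M^2N}\le\frac\epsilon N .
$$

All $M-1$ roots of $F$ lie in $(0,1]$, and its leading coefficient has absolute value $4^{M-1}/M^2$. For a root $u_j$, the coefficients of $(1-z)/\ell-u_j$, as a polynomial in $z$, have absolute sum at most $2/\ell$. Hence $\Gamma\le(8/\ell)^{M-1}$. This proves the last claim if $M=1$.

Otherwise, put $D=\sqrt{k/\epsilon}$ and $y=1/(\Delta\sqrt{\epsilon k})+\sqrt{q/\Delta}$. Then $H(1/\epsilon)=D\ln(1+y)$ and

$$
Dy=\frac1{\epsilon\Delta}+\sqrt{\frac{qk}{\epsilon\Delta}} .
$$

Every integer that is at least $D$, or at least $2Dy$, satisfies (2). Thus

$$
M-1\le D\min\{1,2y\}\le3D\ln(1+y).
$$

In particular $M\le2D$, so $1/(sk)=2M/(\Delta k)+q/\Delta\le4y+y^2$. This gives $1/\ell\le(1+y)^4$. Therefore

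$$
\ln(\Gamma e^M)\le1+(M-1)\ln(8e)+4(M-1)\ln(1+y)\le1+14H(1/\epsilon). \qquad\square
$$

Let $N_t=\sum_{d\in A_t}m_d$ and $V_t=\mathbf E[v(N_t)\mid x_t]$.

**Lemma 2.** *We always have $|Y_t|\le\Lambda$, and*

$$
\mathbf E[Y_t\mid x_t,i_t]=\mathbf 1[i_t\in A_t]\,V_t .
$$

*Proof.* The definition of $\tau_d$ gives

$$
\frac1{1-q\tau_d}=1+\frac{q(1-\theta_d)}\Delta,\qquad \frac{1-p\tau_d}{1-q\tau_d}=\theta_d. \tag{3}
$$

Since $\sum_d(1-\theta_d)\le Msk$, the product in $Y_t$ is at most $e^{qMsk/\Delta}\le e^M$. Also $|C_t-qE_t|\le1$, which proves the first claim.

Fix the points, the target and $h$. Given $E_t=1$, the mean of $C_t-qE_t$ is $\Delta\mathbf 1[i_t\in A_t]$. Given $E_t=0$, it is zero. Averaging over the order and the clicks,

$$
\Pr[E_t=1]=\prod_{d\in A_t,\,d\ne i_t}(1-p\tau_d)\prod_{d\notin A_t,\,d\ne i_t}(1-q\tau_d).
$$

By (3), the conditional mean of $Y_t$ is therefore

$$
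\Gamma\operatorname{sign}(c_h)\,\mathbf 1[i_t\in A_t]\prod_{d\in A_t}\theta_d
=\Gamma\operatorname{sign}(c_h)\,\mathbf 1[i_t\in A_t]\,e^{-hsN_t}.
$$

Now average over $h$ and the points, which are independent of the target. $\square$

The next lemma is the main step. The error of the filter does not shrink with $T$, so one might expect it to reduce the ratio. However, the ratio $1-1/e$ is tight only when $N_t$ is close to Poisson with mean one. We rescale the filter, in the analysis alone, so that its error vanishes at that distribution. Everywhere else there is enough slack to absorb the error.

Define

$$
\alpha_\epsilon=\begin{cases}1-1/e&\text{if }\epsilon\le1/400,\\ 1/(3+4\epsilon)&\text{otherwise.}\end{cases}
$$

**Lemma 3.** *There is $\beta\in(0,1]$, depending only on the filter and $\epsilon$, with the following property. Let $N$ be a sum of $k-1$ independent Bernoulli variables with $\mathbf EN=(k-1)a$. Put*

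$$
G=1-(1-a)\Pr[N=0],\qquad \lambda=ka,\qquad w=\beta\,\mathbf E\,v(N).
$$

*Then $w\ge0$, and*

$$
G-\lambda w\ge0, \tag{4}
$$

$$
G+(1-\lambda)w\ge\alpha_\epsilon. \tag{5}
$$

*Proof.* Let the Bernoulli means be $\pi_l$, and write $\mu=\sum_l\pi_l$ and $P=\Pr[N=0]$. Then $\lambda=\mu+a\le2\mu$. Let $u(j)=v(j)$ for $1\le j\le k$, and let $u(j)=0$ otherwise. With $R=\mathbf E\,u(N)$, we have $w=\beta(P+R)\ge0$.

Write $N_{-l}$ for the sum without its $l$th term. Then

$$
\mu\,\mathbf E\frac1{N+1}\le\sum_l\pi_l\,\mathbf E\frac1{N_{-l}+1}=1-P .
$$

Since $u(j)\le2\epsilon/(j+1)$, this gives the first two of the bounds

$$
\mu P\le1-P,\qquad \mu R\le2\epsilon(1-P),\qquad R\le\epsilon\min\{1,\mu\}. \tag{6}
$$

The third follows from $R\le\epsilon\Pr[N\ge1]$.

If $\epsilon>1/400$, take $\beta=1/(3+4\epsilon)$. By (6), $\lambda w\le(1-\beta)(1-P)$. As $G\ge1-P$, we get $G-\lambda w\ge\beta(1-P)$, which proves (4). Adding $w\ge\beta P$ proves (5).

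From now on, let $\epsilon\le1/400$. Let $Z$ be Poisson with mean one, and set

$$
R_0=\mathbf E\,u(Z)\in[0,\epsilon],\qquad \beta=\frac1{1+eR_0},\qquad \zeta=w-P=\beta(R-eR_0P).
$$

*Proof of (4).* We have $G-\lambda w=1-(1+\mu)P-\lambda\zeta$. Since $P\le e^{-\mu}$,

$$
1-(1+\mu)P\ge1-(1+\mu)e^{-\mu}\ge\tfrac16\min\{\mu^2,1\}.
$$

The last step holds because the middle expression is increasing and is at least $\mu^2e^{-\mu}/2$. By (6), $\lambda\zeta\le2\mu R\le4\epsilon\min\{\mu^2,1\}$. This proves (4).

*Proof of (5).* Substituting $w=P+\zeta$, we must show that

$$
\mu P+(\lambda-1)\zeta\le1/e. \tag{7}
$$

If $\mu\notin[1/2,2]$, then $\mu P\le\mu e^{-\mu}\le1/e-0.06$. Also, by (6),

$$
|(\lambda-1)\zeta|\le(1+2\mu)(R+e\epsilon P)\le5\epsilon+2e\epsilon<0.06,
$$

so (7) holds.

Now let $\mu\in[1/2,2]$. Put $b=|\mu-1|\le1$ and $\sigma=\sum_l\pi_l^2\le2$. By the inequality of Le Cam (1960), $N$ is within total variation distance $\sigma$ of a Poisson variable with mean $\mu$. It is therefore within $b+\sigma$ of $Z$.

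The function $\varphi(j)=u(j)-eR_0\mathbf 1[j=0]$ takes values in an interval of length $4\epsilon$. It satisfies $\mathbf E\varphi(Z)=0$ and $\beta\,\mathbf E\varphi(N)=\zeta$. Hence $|\zeta|\le4\epsilon(b+\sigma)$.

By Cauchy–Schwarz, $\sigma\ge\mu a$, so $|\lambda-1|\le b+2\sigma$. Thus

$$
|(\lambda-1)\zeta|\le4\epsilon(b^2+3b\sigma+2\sigma^2)\le7\epsilon(b^2+4\sigma). \tag{8}
$$

On the other hand, $P\le e^{-\mu-\sigma/2}$, and $\ln\mu\le\mu-1-b^2/8$ on $[1/2,2]$. Using $1-e^{-z}\ge z/2$ for $0\le z\le9/8$, we obtain

$$
\frac1e-\mu P\ge\frac1e\left(1-e^{-(b^2+4\sigma)/8}\right)\ge\frac{b^2+4\sigma}{16e}. \tag{9}
$$

Since $7\epsilon<1/(16e)$, inequalities (8) and (9) imply (7). $\square$

**Theorem 1.** *For every sequence of at most $T$ users, Probe and Filter satisfies*

$$
ALG\ge\alpha_\epsilon\,OPT-R_\epsilon(T),\qquad\text{where } R_\epsilon(T)=\frac{9k}{\Delta}\,e^{14H(1/\epsilon)}\sqrt{nT\ln n}.
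$$

*This holds even if only the probes and the target count toward the payoff. In particular, $\epsilon=1/400$ gives the ratio $1-1/e$.*

*Proof.* Let $x^*\in\mathcal K$ be uniform on $B^*$. By Lemma 2, $f_t\ge0$. We follow the standard analysis of exponential weights with importance-weighted feedback (cf. Auer et al., 2002).

Projection onto $\mathcal K$ does not increase relative entropy from $x^*$. Together with $e^{-z}\le1-z+z^2/2$ for $z\ge0$, this gives

$$
\mathrm{KL}(x^*\|x_{t+1})-\mathrm{KL}(x^*\|x_t)\le\eta\langle f_t,x^*-x_t\rangle+\frac{\eta^2}2\sum_d x_t(d)f_t(d)^2 .
$$

By Lemma 2, the last sum has mean at most $4\Lambda^2n$, and $\mathbf E[f_t(d)\mid x_t]=\Lambda-\mathbf 1[d\in A_t]V_t$. Summing over $t$,

$$
\mathbf E\sum_t\big(x^*(A_t)-x_t(A_t)\big)V_t\le\frac{\ln n}\eta+2\eta\Lambda^2nT\le3\Lambda\sqrt{nT\ln n}. \tag{10}
$$

Given $x_t$, the count $N_t$ is a sum of $k-1$ independent Bernoulli variables with total mean $(k-1)x_t(A_t)$. Apply Lemma 3 with $a=x_t(A_t)$. Its quantity $G$, which we now call $G_t$, is the probability that a probe or the target is relevant.

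If $A_t$ misses $B^*$, then $x^*(A_t)=0$ and we use (4). Otherwise $kx^*(A_t)\ge1$, and we use (5) and $w\ge0$. In both cases,

$$
\alpha_\epsilon\mathbf 1[A_t\cap B^*\ne\emptyset]-G_t\le\beta k\big(x^*(A_t)-x_t(A_t)\big)V_t .
$$

The constant $\beta\le1$ is the same in all rounds. Summing and applying (10) and Lemma 1 completes the proof. $\square$

For $q=0$ we have $H(400)\le400/p$. The cost of the noise is then bounded independently of $k$, $n$ and $T$.

### 5.3. Analysis of Noise Ladder

**Theorem 2.** *If $\Delta/(1-q)\in[L^{-L},1]$, then for every sequence of users Noise Ladder satisfies*

$$
ALG\ge\frac{OPT}{6L}-L\,R_{1/400}(T),
$$

*where $R_{1/400}$ is evaluated at the true $\Delta$.*

*Proof.* Write $R=R_{1/400}(T)$. Choose $j$ such that $\theta=\Delta/\Delta_j\in[1/L,1]$, and let $x_t$ be the distribution held by copy $j$ at time $t$.

Form $A_t'$ by keeping each member of $A_t$ independently with probability $\theta$. A user with relevant set $A_t'$ and gap $\Delta_j$ has the same click distribution as the true user. We may therefore regard copy $j$ as facing these users with the correct parameter. As $\Delta_j\ge\Delta$, its loss bound is at most $R$.

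Condition on the sets $A_t'$ and on the rounds assigned to copy $j$, apply Theorem 1, and take expectations. We use three facts:

- Each round is assigned to this copy with probability $1/(2L)$, independently of $x_t$.
- If $B^*$ meets $A_t$, it meets $A_t'$ with probability at least $\theta$.
- The probes and target meet $A_t'$ with probability at most $\min\{1,\theta kx_t(A_t)\}$.

These give

$$
\mathbf E\sum_t\min\{1,\theta kx_t(A_t)\}\ge(1-1/e)\,\theta\,OPT-2LR .
$$

Dividing by $\theta L\ge1$, we obtain

$$
\mathbf E\sum_t\min\{1,kx_t(A_t)/L\}\ge(1-1/e)\,OPT/L-2LR .
$$

On tails, the payoff has conditional mean at least

$$
1-(1-x_t(A_t)/L)^k\ge(1-1/e)\min\{1,kx_t(A_t)/L\}.
$$

The theorem follows because $(1-1/e)^2/2>1/6$. $\square$

## 6. Lower Bounds

We now show that both algorithms have the right dependence on the noise. These bounds apply to all randomized adaptive algorithms.

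### 6.1. The Cost of Known Noise

We hide a good ranking among $g=\lfloor n/k\rfloor$ candidates. Fix disjoint groups $S_1,\dots,S_g$ of $k$ documents each. Any remaining documents are never relevant.

In population $r$, half of the users each like one document of $S_r$. Their effect on the clicks is cancelled by a small number of users with random, typically much larger, relevant sets. The same such users serve for every $r$, so their number does not grow with $g$.

**Lemma 4.** *Let $M\ge1$ be an integer and let $0<b\le1$. Put*

$$
\delta=\frac{2M^2}{bk},\qquad \kappa=\Delta\min\left\{\frac{ek}M,\frac1q\right\},\qquad \gamma=2b\kappa,
$$

*with $1/0=\infty$, and suppose that $\delta,\gamma\le1/2$. There are populations $P_0,\dots,P_g$ such that:*

1. *For $r\ge1$, the ranking $S_r$ has expected payoff at least $1/2$ under $P_r$.*
2. *For $r\ge1$, any ranking $B$ has expected payoff at most $\delta+|B\cap S_r|/(2k)$ under $P_r$.*
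3. *For any $B$, we have $\sum_{r=1}^g d_r(B)\le\delta\gamma^M$, where $d_r(B)$ is the total variation distance between the feedback to $B$ under $P_r$ and under $P_0$.*

*Proof.* Markov's polynomial inequality states that $|f'(0)|\le(2M^2/b)\max_{[0,b]}|f|$ for every polynomial $f$ of degree at most $M$. By the Hahn–Banach and Riesz theorems, the functional $f\mapsto f'(0)/k$ is represented by a signed measure $\psi$ on $[0,b]$ with total absolute mass $\|\psi\|\le\delta$. In particular,

$$
\int a\,d\psi=\frac1k,\qquad \int a^d\,d\psi=0\quad(2\le d\le M). \tag{11}
$$

Define the following distributions of relevant sets:

- $O$ always gives the empty set.
- $W_r$ gives one uniformly random document of $S_r$.
- $U_a$ activates each group independently with probability $1/2$. It then makes each document of an active group relevant independently with probability $a$.
- $U_a^{r,1}$ and $U_a^{r,0}$ are $U_a$ conditioned on $S_r$ being active and inactive, respectively.

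Let $\psi=\psi^+-\psi^-$ be the Jordan decomposition, and set

$$
\begin{aligned}
P_0&=(1-\|\psi\|)\,O+\int U_a\,d|\psi|,\\
P_r&=(\tfrac12-\|\psi\|)\,O+\tfrac12W_r+\int U_a^{r,1}\,d\psi^-+\int U_a^{r,0}\,d\psi^+ .
\end{aligned}
$$

These are probability distributions, and claims 1 and 2 are immediate. Moreover,

$$
P_r-P_0=\tfrac12(W_r-O)-\tfrac12\int(U_a^{r,1}-U_a^{r,0})\,d\psi .
$$

Fix $B$. For a set $I$ of positions, let $m_r(I)$ be the difference between $P_r$ and $P_0$ in the probability that all documents at $I$ are relevant. It is zero unless these documents all lie in groups and at least one lies in $S_r$. In that case, if they meet $j$ groups,

$$
m_r(I)=\frac{\mathbf 1[|I|=1]}{2k}-2^{-j}\int a^{|I|}\,d\psi .
$$

By (11), $m_r(I)=0$ whenever $|I|\le M$. For $|I|=d>M$, at most $d$ values of $r$ contribute, so

$$
\sum_r|m_r(I)|\le d\,\delta\,b^d/2. \tag{12}
$$

Let $\Psi(z_1,\dots,z_k)\in\mathbb R^{k+1}$ be the distribution of the feedback when position $l$ has click probability $z_l$. This map is multilinear. Let $\Psi_I$ be its mixed derivative in the coordinates $I$ at $(q,\dots,q)$. Expanding around that point, the feedback distributions under $P_r$ and $P_0$ differ by

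$$
\sum_I\Delta^{|I|}\,m_r(I)\,\Psi_I. \tag{13}
$$

To bound $\Psi_I$, let $j=\max I$. The probabilities of clicks above position $j$ do not depend on $z_j$. The rest of $\Psi$ is

$$
\prod_{l<j}(1-z_l)\,\big(z_j\mathbf e_j+(1-z_j)\Psi_{>j}\big),
$$

where $\mathbf e_j$ denotes a click at $j$, and $\Psi_{>j}$ is a probability vector depending only on later positions. Hence $\|\Psi_I\|_1\le2(1-q)^{j-|I|}$. For $d>M$, it follows that

$$
\Delta^d\sum_{|I|=d}\|\Psi_I\|_1\le2\Delta^d\sum_{j=d}^k\binom{j-1}{d-1}(1-q)^{j-d}\le2\Delta^d\min\left\{\binom kd,q^{-d}\right\}\le2\kappa^d .
$$

Here we used the negative binomial series and $\binom kd\le(ek/M)^d$. Combining this with (12) and (13),

$$
\sum_r d_r(B)\le\frac\delta2\sum_{d>M}d\,(b\kappa)^d\le\frac\delta2\sum_{d>M}\gamma^d\le\delta\gamma^M. \qquad\square
$$

**Theorem 3.** *Let $0<\alpha\le1$. Suppose that $\lfloor n/k\rfloor>4/\alpha$, and that $\sqrt{\alpha k}$ and $H(\alpha)$ are both at least $400$. For every algorithm and every*

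$$
T\le\lfloor n/k\rfloor\,e^{H(\alpha)/1200},
$$

*there is a population with $OPT\ge T/2$ and $ALG<\alpha\,OPT$.*

*Proof.* We first choose the parameters of Lemma 4. Put

$$
D=\sqrt{\alpha k},\qquad y_1=\frac1\Delta\sqrt{\frac\alpha k},\qquad y_2=\sqrt{\frac q\Delta},\qquad y=y_1+y_2 .
$$

Then $H(\alpha)=D\ln(1+y)\le Dy$, so $D\min\{1,y\}\ge400$. Take

$$
M=\left\lfloor \frac{D\min\{1,y\}}{400}\right\rfloor,\qquad z=\frac MD,\qquad b=8z^2 .
$$

Then $M\ge1$, $b\le1$ and $\delta=\alpha/4$. Since $\max\{y_1,y_2\}\ge y/2$ and $z\le\min\{1,y\}/400$,

$$
\gamma=\min\left\{\frac{16ez}{y_1},\frac{16z^2}{y_2^2}\right\}\le\frac{87z}{y}\le\frac1{2(1+y)} .
$$

Lemma 4 therefore applies. Also,

$$
M\ln\frac1\gamma\ge\frac{D\min\{1,y\}}{800}\ln(2+2y)\ge\frac{\ln2}{800}H(\alpha)\ge\frac{H(\alpha)}{1200},
$$

so $T\gamma^M\le g$.

Run the algorithm under $P_r$ and $P_0$ with the same internal randomness, and couple the feedback optimally while the histories agree. The runs separate with probability at most $\mathbf E_0\sum_t d_r(B_t)$. Averaged over $r$, this is at most $T\delta\gamma^M/g\le\delta$.

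Under $P_0$, the average over $r$ of $\sum_t|B_t\cap S_r|/k$ is at most $T/g$. For each $r$ this sum lies in $[0,T]$. Hence

$$
\frac1g\sum_r\mathbf E_r\sum_t\frac{|B_t\cap S_r|}k\le\frac Tg+\delta T .
$$

By claim 2, some $P_r$ has $ALG\le(3\delta+1/g)\,T/2<\alpha T/2$. By claim 1, it has $OPT\ge T/2$. $\square$

Let $T^*(\alpha)$ be the least horizon at which some algorithm has $ALG\ge\alpha\,OPT$ on every population with $OPT\ge T/2$.

**Corollary 1.** *There is an absolute constant $C$ such that, for $0<\alpha<1-1/e$ and $\omega=\min\{\alpha,\,1-1/e-\alpha\}$,*

$$
T^*(\alpha)\le\frac{Ck^2n\ln n}{\Delta^2\omega^2}\,e^{CH(\alpha)} .
$$

*Under the assumptions of Theorem 3, we also have $T^*(\alpha)>\lfloor n/k\rfloor\,e^{H(\alpha)/1200}$.*

*Proof.* The lower bound is Theorem 3. For the upper bound, use Theorem 1 with $\epsilon=1/(14\alpha)$ if $\alpha\le1/14$, and with $\epsilon=1/400$ otherwise. In both cases $\alpha_\epsilon\ge\alpha+\omega$ and $1/\epsilon\le5600\alpha$.

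The function $H$ is increasing. By concavity of the logarithm, $H(c\alpha)\le cH(\alpha)$ for $c\ge1$. It remains to choose $T$ so that $R_\epsilon(T)\le\omega T/2$. $\square$

For example, fix a ratio $\alpha<1-1/e$, and let $n/k$ be at least a sufficiently large constant. With $q=0$ and $k\ge1/p^2$, a number of users polynomial in $n$ suffices exactly when $p=\Omega(1/\log n)$. With fixed $p>q>0$, it suffices exactly when $k=O(\log^2n)$.

### 6.2. The Cost of Unknown Noise

When $p$ is unknown, different populations can produce identical clicks.

**Theorem 4.** *Let $L\ge2$ be an integer, and let $k\ge L^{2L}$ and $n\ge Lk$. Suppose an algorithm knows only $q$ and that $\Delta/(1-q)\in[L^{-2L},1]$. For every $T$, there are such a $\Delta$ and a population with $ALG\le 7\,OPT/L$. Moreover, $OPT/T$ is bounded below by a positive function of $L$.*

*Proof.* Create topics $l=0,\dots,L-1$, with $k$ documents each. A user has topic $l$ with probability $w_l$ proportional to $L^l$.

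Define instances $m=0,\dots,L-1$ as follows. In instance $m$, let $\Delta=(1-q)L^{-2m}$. Each document of the user's topic $l$ is relevant independently with probability $L^{2(m-l)}/k\le1$. No other document is relevant.

Given the topic $l$, each of its documents attracts a click independently with probability $q+(1-q)L^{-2l}/k$. This does not depend on $m$, so the algorithm behaves identically in all instances. Choose a topic $m$ to which it gives at most a $1/L$ fraction of all positions in expectation.

In instance $m$, a ranking with $k_l$ documents of topic $l$ has expected payoff at most

$$
\sum_{l<m}w_l+\sum_{l\ge m}w_lL^{2(m-l)}\frac{k_l}k\le w_m\left(\frac1{L-1}+\frac{k_m}k+\frac1L\right).
$$

Hence $ALG\le4w_mT/L$. Showing all of topic $m$ gives $OPT\ge(1-1/e)\,w_mT$, and both claims follow. $\square$

Theorems 2 and 4 together show that, if $\Delta/(1-q)$ is known only to lie in $[1/K,1]$, the best ratio with sublinear loss is $\Theta(\log\log K/\log K)$ for sufficiently large $k$ and $n$.

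## 7. Conclusions and Extensions

A diverse ranking can be learned for relevance itself from one noisy click per user. The ratio $1-1/e$ and the rate $\sqrt T$ are the same as without noise. The number of users required grows by a factor whose logarithm has order (1). When the noise level is unknown, the ratio must fall, and we have determined by how much.

The results have limits. The constants in the exponents are large, and we have neither optimized the polynomial factors nor run experiments. All users share the same click probabilities. The algorithm uses the order of the results for measurement, so its guarantee concerns the top $k$ as a set and does not extend to shorter prefixes. Finally, we have not settled whether unlimited computation can beat $1-1/e$ by a constant with polynomially many users, even without noise.

## References

Auer, P., Cesa-Bianchi, N., Freund, Y., & Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32, 48–77.

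De, A., O'Donnell, R., & Servedio, R. (2017). Sharp bounds for population recovery. arXiv preprint.

Dvir, Z., Rao, A., Wigderson, A., & Yehudayoff, A. (2012). Restriction access. *ITCS*.

Feige, U. (1998). A threshold of ln n for approximating set cover. *Journal of the ACM*, 45, 634–652.

Filmus, Y., & Ward, J. (2012). The power of local search: Maximum coverage over a matroid. *STACS*.

Joachims, T., Swaminathan, A., & Schnabel, T. (2017). Unbiased learning-to-rank with biased feedback. *WSDM*.

Kaluguri, Y., & Karamchandani, N. (2026). Cascading bandits with noisy observations: Algorithms and regret bounds. arXiv:2610.29381.

Le Cam, L. (1960). An approximation theorem for the Poisson binomial distribution. *Pacific Journal of Mathematics*, 10, 1181–1197.

Lindeboom, F., Brehm, M., Grossi, D., & Murukannaiah, P. K. (2026). Diverse committees with incomplete or inaccurate approval ballots. *AAMAS*.

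Linial, N., & Nisan, N. (1990). Approximate inclusion-exclusion. *Combinatorica*, 10, 349–365.

Moitra, A., & Saks, M. (2013). A polynomial time algorithm for lossy population recovery. *FOCS*.

Orlitsky, A., Suresh, A. T., & Wu, Y. (2016). Optimal prediction of the number of unseen species. *PNAS*, 113, 13283–13288.

Pasteris, S., Rumi, A., Vitale, F., & Cesa-Bianchi, N. (2024). Sum-max submodular bandits. *AISTATS*.

Polyanskiy, Y., Suresh, A. T., & Wu, Y. (2017). Sample complexity of population recovery. *COLT*.

Radlinski, F., Kleinberg, R., & Joachims, T. (2008). Learning diverse rankings with multi-armed bandits. *ICML*.

Slivkins, A., Radlinski, F., & Gollapudi, S. (2013). Ranked bandits in metric spaces: Learning diverse rankings over large document collections. *JMLR*, 14, 399–436.

Streeter, M., & Golovin, D. (2008). An online algorithm for maximizing submodular functions. *NIPS*.

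Warmuth, M. K., & Kuzmin, D. (2008). Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. *JMLR*, 9, 2287–2320.

Wu, Y., & Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47, 857–883.

Yadav, H., Du, Z., & Joachims, T. (2021). Policy-gradient training of fair and unbiased ranking functions. *SIGIR*.
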